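\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathbf{D}}
\newcommand{\tr}{\mathbf{trace}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\bmin}{b_{\min}}

\title{On the number of observations needed for exact recovery\\ via conic relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong (2016) proved that the semidefinite relaxation of Dong, Chen and Linderoth for sparse ridge regression is at least as tight as the Boolean relaxation of Pilanci, Wainwright and El Ghaoui, and observed in simulations that it recovers the true support from far fewer observations. We determine how large this advantage is. For the Gaussian ensemble we prove a lower bound on the number of observations, and a matching upper bound, with sharp constants. One formula covers arbitrary signal amplitudes, noise levels and aspect ratios, includes linear sparsity, and holds for all ridge parameters simultaneously. In particular, let $n_0=2\|\beta^*\|^2\log p/\beta_{\min}^{*2}$, which is the noiseless threshold of the Boolean relaxation. If $\sqrt{n/n_0}+n/p$ stays below one, then no ridge parameter lets the stronger relaxation recover the support. Without noise this bound is attained.
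\end{abstract}

\section{Two relaxations and their certificates of exactness}

Given a matrix $X\in\Rbb^{n\times p}$ with columns $X_1,\dots,X_p$, a response $y\in\Rbb^n$ and a parameter $\rho>0$, sparse ridge regression is the problem
\begin{equation}\label{l0}
\nu_{\ell0}:=\min_{\|\beta\|_0\le k}\ \tfrac12\|X\beta-y\|^2+\tfrac12\rho\|\beta\|^2 .\tag{$\ell_0$}
\end{equation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\D(z)$ for the diagonal matrix with diagonal $z$, and $Q:=X^\top X+\rho I$. Pilanci, Wainwright and El Ghaoui \cite{PWG} introduced the relaxation
\begin{equation}\label{PWG}
\nu_{PWG}:=\min_{z\in[0,1]^p,\ \sum_l z_l\le k}\ \tfrac12\, y^\top\left(I+\rho^{-1}X\D(z)X^\top\right)^{-1}y .\tag{$SDP_{PWG}$}
\end{equation}
The relaxation of Dong, Chen and Linderoth \cite{DCL}, now often called the optimal perspective relaxation, is
\begin{equation}\label{DCL}
\begin{aligned}
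\nu_{DCL}:=\min_{b,B,z}\ \ &\tfrac12\,y^\top y-y^\top Xb+\tfrac12\langle Q,B\rangle\\
s.t.\ \ &B\succeq bb^\top,\quad \begin{bmatrix}z_l&b_l\\ b_l&B_{ll}\end{bmatrix}\succeq0\ \ \forall l,\quad \sum_l z_l\le k .
\end{aligned}\tag{$SDP_{DCL}$}
\end{equation}

Dong \cite{Dong} proved that $\nu_{PWG}\le\nu_{DCL}\le\nu_{\ell0}$. His simulations on Gaussian designs indicate that (\ref{DCL}) needs far fewer observations than (\ref{PWG}) and depends less on the choice of $\rho$. Later work has strengthened (\ref{DCL}) \cite{AG} and identified it with other semidefinite relaxations \cite{HGA,HNTW}. The authors of \cite{CL} show that the gap of a related relaxation vanishes on Gaussian designs when $n\gg k^2\log p$. For the Lasso, Wainwright \cite{Wai} found the sharp threshold $2k\log(p-k)$. We know of no comparable published result for (\ref{DCL}), whose certificate is a matrix inequality coupling all $p$ columns.

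This note supplies such a result. In the present section we recall the certificates and bound the advantage of (\ref{DCL}) on an arbitrary design. Section \ref{sec:main} states the sharp threshold for the Gaussian ensemble. Section \ref{sec:comp} uses it to settle the two empirical observations of \cite{Dong}.

Fix a set $S$ of $k$ indices, and let $b^*$ minimize the objective of (\ref{l0}) among vectors supported on $S$. A relaxation \emph{recovers} $S$ if its value equals the objective value of $b^*$. This is the event counted in the simulations of \cite{Dong}. Put
\[
r:=y-Xb^*,\qquad w:=X^\top r,\qquad W:=\max_{j\notin S}|w_j|,\qquad \bmin:=\min_{i\in S}|b_i^*| .
\]
Then $r=(I+\rho^{-1}X_SX_S^\top)^{-1}y$ and $w_S=\rho b_S^*$.

\begin{theorem}[Corollary 2 in \cite{PWG}, Theorem 2 in \cite{Dong}]\label{thm:cert}
The relaxation (\ref{PWG}) recovers $S$ if and only if $W\le\rho\bmin$. The relaxation (\ref{DCL}) recovers $S$ if and only if there are $\lambda\ge0$ and $d\in\Rbb_+^p$ with
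\begin{equation}\label{cert}
Q\succeq\D(d),\qquad d_i\,(b_i^*)^2=\lambda\ \ \forall i\in S,\qquad \lambda d_j\ge w_j^2\ \ \forall j\notin S .
\end{equation}
\end{theorem}

The variables of \cite{Dong} are $\tilde d=d/\rho$ and $\tilde\lambda=\rho\lambda$. We have allowed ties in the first statement. In this form it is the first order optimality condition at the indicator vector of $S$, where the gradient of the objective has entries $-w_l^2/(2\rho)$.

\begin{proposition}\label{prop:lev}
Let $\theta_l:=1/(Q^{-1})_{ll}$ and $\hat\theta:=\max_l\theta_l$. If (\ref{cert}) holds, then $\max_ld_l\le\hat\theta$, and
\begin{equation}\label{sandwich}
W^2\le\lambda\theta\le\theta^2\bmin^2\qquad\text{for every }\theta\ge\max_l d_l .
\end{equation}
In particular, (\ref{DCL}) can recover $S$ only if $W\le\hat\theta\,\bmin$.
\end{proposition}
\begin{proof}
Testing $Q\succeq\D(d)$ on the $l$-th column of $Q^{-1}$ gives $(Q^{-1})_{ll}\ge d_l(Q^{-1})_{ll}^2$, so $d_l\le\theta_l$. For (\ref{sandwich}), apply (\ref{cert}) at the indices attaining $W$ and $\bmin$.
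\end{proof}

The numbers $1-\rho/\theta_l$ are the ridge leverage scores of the columns, and their sum is at most $n$. This suggests that the ratio $n/p$ governs the difference between the two relaxations.

\section{A sharp threshold for the Gaussian ensemble}\label{sec:main}

From now on $X$ has i.i.d.\ $N(0,1)$ entries and $y=X\beta^*+\gamma\xi$, where $\gamma\ge0$ and $\xi\sim N(0,I_n)$ is independent of $X$. The signal $\beta^*$ is deterministic and has support $S$. After permuting the columns and changing their signs, we may assume that $S=\{1,\dots,k\}$ and that $\beta:=\beta_S^*$ satisfies $0<\beta_1\le\dots\le\beta_k$.

We let $p\to\infty$. The parameters $n,k,\gamma,\beta$ may depend on $p$ in any way, subject throughout to
\[
k\to\infty,\qquad k\le p/2 .
\]
``With high probability'' means with probability tending to one. For $n\ge3k/2$ and $\rho>0$ define the deterministic quantities
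\[
m:=n-k,\qquad a:=\frac{\rho}{m+\rho},\qquad \sigma^2:=\frac{\gamma^2+a^2\|\beta\|^2}{m},
\]
\[
u:=\sigma\sqrt{2\log p},\qquad T:=\min_{1\le i\le k}\left(\beta_i-\sigma\sqrt{2\log i}\right).
\]
Here $a$ is the shrinkage caused by the ridge term and $\sigma$ is an effective noise level. We will see that $mu$ predicts $W$, and that $(1-a)T_+$ predicts $\bmin$. Finally let
\begin{align}
F(\theta,\tau)&:=\left(1-\frac\rho\theta\right)_+\left(\theta+p+\sum_{i=1}^k\frac{\tau^2}{\beta_i^2-\tau^2}\right),\label{F}\\
N(x)&:=\inf_{0<\tau<T}F\left(\frac{(m+\rho)x}{\tau},\ \tau\right),\label{N}
\end{align}
with $N(x)=\infty$ if $T\le0$. The function $F$ is nondecreasing in both arguments. Our main result is that the phase boundary of (\ref{DCL}) is $n=N(u)$.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. With high probability the following statements hold for all $\rho>0$ simultaneously.
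\begin{enumerate}
\item[(i)] If $n<3k/2$, neither relaxation recovers $S$.
\item[(ii)] If $n\ge3k/2$, then (\ref{DCL})
\begin{align}
\text{does not recover $S$ when}\quad &n\le(1-\varepsilon)\,N\big((1-\varepsilon)u\big),\label{fail}\\
\text{and recovers $S$ when}\quad &n\ge(1+\varepsilon)\,N\big((1+\varepsilon)u\big).\label{succ}
\end{align}
\item[(iii)] If $n\ge3k/2$, then (\ref{PWG}) does not recover $S$ when $aT\le(1-\varepsilon)u$, and recovers $S$ when $aT\ge(1+\varepsilon)u$.
\end{enumerate}
\end{theorem}

Because the statements are simultaneous, the lower bounds remain valid when $\rho$ is chosen with knowledge of the data and of $S$.

The proof is in the appendix. It treats the columns outside $S$ by conditioning, as in \cite{Wai}, and establishes the matrix inequality in (\ref{cert}) with Gordon's comparison theorem \cite{Gor}. At linear sparsity the lower bound uses the leave-one-out computation behind the Marchenko--Pastur equation \cite{SB}. These tools do not apply directly, because $d$ depends on $X$. We get around this by comparing $d$ with the members of a fixed family of $e^{o(p)}$ vectors.

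\begin{remark}
When $k=o(n)$, the sum in (\ref{F}) is absorbed by the factors $1\pm\varepsilon$. Up to these factors, the criterion becomes $W\le\theta_\rho\bmin$, where $\theta_\rho>\rho$ solves
\[
(1-\rho/\theta_\rho)(\theta_\rho+p)=n .
\]
This is the criterion for (\ref{PWG}) with $\rho$ replaced by $\theta_\rho$. If $n<p$, then $\theta_\rho/\rho<(1-n/p)^{-1}$. If $n>p$, then $\theta_\rho>n-p$ however small $\rho$ is.
\end{remark}

\begin{remark}
At linear sparsity the sum in (\ref{F}) matters. Let all $\beta_i=1$, $k=\kappa p$, $n=\alpha p$ and $\rho\to0$, and scale $\gamma$ so that $u$ is a small constant. The boundary is
\[
\alpha=1+\min_{0<\tau\le1-u}\left\{\frac{(\alpha-\kappa)u}{\tau}+\frac{\kappa\tau^2}{1-\tau^2}\right\}.
\]
As $u\to0$ this gives $\alpha-1\sim3\kappa^{1/3}\big((1-\kappa)u/2\big)^{2/3}$. Without the sum, the excess would be of order $u$. The obstruction here comes from the whole support, and no single pair of coordinates accounts for it.
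\end{remark}

\section{Comparison of the two relaxations}\label{sec:comp}

\subsection{The best choice of $\rho$}

Let $n_0:=2\|\beta\|^2\log p/\beta_1^2$, so that $n_0\ge2k\log p$. By the definition of $\sigma$,
\begin{equation}\label{au}
\frac{a\beta_1}{u}\le\sqrt{\frac m{n_0}},\qquad\text{with equality if }\gamma=0 .
\end{equation}

\begin{corollary}\label{cor:best}
Fix $\varepsilon\in(0,1)$. The following hold with high probability.
\begin{enumerate}
\item[(a)] If $\sqrt{n/n_0}+n/p\le1-\varepsilon$, then (\ref{DCL}) recovers $S$ for no $\rho>0$, whatever the noise level.
\item[(b)] If $\sqrt{n/n_0}+n/p\ge1+\varepsilon$ and $\gamma=0$, then it recovers $S$ for all sufficiently small $\rho$.
\end{enumerate}
The same statements hold for (\ref{PWG}) with the term $n/p$ deleted.
\end{corollary}
\begin{proof}
(a) We may assume $n\ge3k/2$. For $\theta=(1-\varepsilon)(m+\rho)u/\tau$ and $\tau<\beta_1$, (\ref{au}) gives $(1-\varepsilon)\rho/\theta\le\sqrt{n/n_0}$. Hence $(1-\varepsilon)N((1-\varepsilon)u)\ge p(1-\varepsilon-\sqrt{n/n_0})\ge n$.

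(b) The hypothesis forces $n\ge3k/2$ for large $p$. Let $\varepsilon'=\varepsilon/12$. As $\rho\to0$ we have $u\to0$ and $T\to\beta_1$. Taking $\tau=x\beta_1$ with $0<x<1$ gives
\[
\limsup_{\rho\to0}N\big((1+\varepsilon')u\big)\le\left(1-\frac{x\sqrt{m/n_0}}{1+\varepsilon'}\right)_+\left(p+\frac{kx^2}{1-x^2}\right).
\]
Along a subsequence, either $k=o(n)$ or $n=O(k)$. In the first case take $x=1-\varepsilon'$. The first factor is at most $\min\{1,(n/p-\varepsilon/2)_+\}$, so the product is at most $n/(1+\varepsilon/2)+o(n)$. In the second case $n\ge(1+\varepsilon-o(1))p$, and $x=\varepsilon'$ makes the product at most $(1+\varepsilon')p$. In both cases (\ref{succ}) holds with $\varepsilon'$.

The statements for (\ref{PWG}) follow from (\ref{au}) and Theorem \ref{thm:main}(iii), since $T\le\beta_1$, with equality in the limit $\rho\to0$ when $\gamma=0$.
\end{proof}

Thus the noiseless threshold of (\ref{DCL}) is
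\begin{equation}\label{ratio}
n_0\cdot\frac{4}{\big(1+\sqrt{1+4n_0/p}\,\big)^2}\,.
\end{equation}
It is asymptotic to $n_0$ when $n_0\ll p$, and to $p$ when $n_0\gg p$. The saving is therefore unbounded for dense signals and for signals of large dynamic range. The simulations in \cite{Dong} use $\pm1$ signals with $k=\lceil\sqrt p\rceil$. For these the fraction in (\ref{ratio}) is about $0.46$ at $p=256$ and $0.95$ at $p=10^6$, and it tends to one. These two numbers are evaluations of an asymptotic formula, not finite sample guarantees.

With noise, the order of the best sample size is as follows.

\begin{corollary}\label{cor:order}
Let $n_1:=\gamma^2\log p/\beta_1^2$. There are absolute constants $c,C>0$ such that, with high probability, (\ref{DCL}) recovers $S$ for no $\rho$ if $n\le c\,(\min\{n_0,p\}+n_1)$, and for some $\rho$ if $n\ge C(\min\{n_0,p\}+n_1)$. The same holds for (\ref{PWG}) with $n_0$ in place of $\min\{n_0,p\}$.
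\end{corollary}
\begin{proof}
We use $\varepsilon=1/2$. For the lower bounds, Corollary \ref{cor:best} and Theorem \ref{thm:main}(i) leave only the case $3k/2\le n\le2cn_1$. There $u\ge\beta_1/\sqrt c\ge12\beta_1$ for small $c$. Since $F(\theta,\tau)\ge\theta-\rho$, we get $N(u/2)\ge6m\ge2n$, and both relaxations fail.

If $n\ge C(n_0+n_1)$, take $\rho=m$. Then $a=1/2$, $u\le\beta_1/20$ and $T\ge\beta_1-u$, so both relaxations recover $S$. If $n\ge C(p+n_1)$, take $\rho\le k$ so small that $u\le\beta_1/20$. The choice $\tau=\beta_1/2$ gives $N(3u/2)\le3n/20+p+k/3\le2n/3$.
\end{proof}

So, up to constants, passing from (\ref{PWG}) to (\ref{DCL}) caps the term $n_0$ at $p$ and improves nothing else.

\subsection{The choice $\rho\asymp\sqrt n$}

The simulations in \cite{Dong} take $\rho$ to be a constant multiple of $\sqrt n$. With noise, this choice separates the two relaxations completely.

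\begin{corollary}\label{cor:sqrt}
Let all $\beta_i=1$, let $\gamma>0$ and $\varepsilon\in(0,1)$ be fixed, and let $\rho=O(\sqrt n)$. With high probability (\ref{PWG}) does not recover $S$, however large $n$ is. With high probability (\ref{DCL}) does not recover $S$ if $n\le(1-\varepsilon)p$, and recovers $S$ if $n\ge(1+\varepsilon)p$.
\end{corollary}
\begin{proof}
Assume $n\ge3k/2$. Then $a/u\le\rho/(\gamma\sqrt{2m\log p})\to0$. This proves the claim for (\ref{PWG}), and shows that $N(xu)\ge(1-o(1))p$ for each fixed $x>0$. If $n\ge p$, then $u\to0$ and $T\to1$, and $\tau=\sqrt u$ gives $N(xu)\le p+o(n)$.
\end{proof}

The threshold $n=p$ is the same over the whole range $\rho=O(\sqrt n)$, which gives a precise form to the insensitivity to $\rho$ reported in \cite{Dong}.

The failure of (\ref{PWG}) uses only $\beta_1=O(\gamma)$. Hence the guarantee restated as Theorem 3 in \cite{Dong}, read as recovery of the true support with noise variance $\gamma^2$ per observation, cannot hold at $\rho=\sqrt n$. The proof of Corollary \ref{cor:order} shows that its sample size is correct when $\rho$ is of order $n$.

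\section*{Appendix}

\textbf{Conventions.} By passing to subsequences we assume that $n/p$ and $n/k$ converge in $[0,\infty]$. We will introduce finitely many events of high probability, none of which depends on $\rho$. It suffices to show that Theorem \ref{thm:main} holds on their intersection for all large $p$. Accordingly we fix, for each $p$, an arbitrary outcome in this intersection and an arbitrary $\rho=\rho_p$, and show that no assertion of the theorem fails infinitely often. Asymptotic notation refers to this sequence and is uniform over coordinates. Constants may depend on $\varepsilon$. We call the sequence \emph{regular} if
\[
n\ge3k/2\qquad\text{and}\qquad a^2k/n\to0 .
\]
We use standard Gaussian tail and singular value bounds \cite{Ver} without comment.

\begin{lemma}[Gordon \cite{Gor}]\label{lem:gordon}
Let $Y$ be a $q\times s$ standard Gaussian matrix, let $g\sim N(0,I_s)$, and let $\varphi$ be continuous on the unit sphere of $\Rbb^s$. For $t\ge0$, with probability at least $1-e^{-t^2/2}$,
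\[
\min_{\|v\|=1}\big(\|Yv\|+\varphi(v)\big)\ \ge\ \sqrt{q-1}-\E\max_{\|v\|=1}\big(g^\top v-\varphi(v)\big)-t .
\]
\end{lemma}
\begin{proof}
Let $g_0\sim N(0,1)$ and $h\sim N(0,I_q)$, with $Y,g,g_0,h$ independent. Gordon's theorem, applied to $x^\top Yv+g_0$ and $h^\top x-g^\top v$ over unit vectors $x,v$, shows that the mean of the left side is at least $\E\|h\|-\E\max_v(g^\top v-\varphi(v))$. Moreover $\E\|h\|\ge\sqrt{q-1}$, and the left side is a $1$-Lipschitz function of $Y$.
\end{proof}

\begin{lemma}\label{lem:lev}
Let $\bar n:=(\sqrt n+2\sqrt{\log p})^2$. With high probability, for all $\rho>0$,
\[
(1-\rho/\hat\theta)(\hat\theta+p)\le(1+o(1))\,\bar n .
\]
\end{lemma}
\begin{proof}
With high probability $\|X_l\|^2\le\bar n$ for all $l$. Let $X_{-l}$ be $X$ without column $l$, and let $v^\perp$ be the component of $v\in\Rbb^n$ orthogonal to $X_l$. Condition on $X_l$ and apply Lemma \ref{lem:gordon} to $X_{-l}^\top$, with $\varphi(v)=\sqrt{\bar n}\|v^\perp\|$ and $t=2\sqrt{\log p}$. The expectation in that lemma is at most $1+\E(\|g\|-\sqrt{n})_+\le2$. So with high probability, for all $l$ and all unit $v$,
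\begin{equation}\label{gordon1}
\|X_{-l}^\top v\|+\sqrt{\bar n}\,\|v^\perp\|\ge(1-o(1))\sqrt p .
\end{equation}
By the Schur complement formula, $c:=\theta_l-\rho=X_l^\top(I+\rho^{-1}X_{-l}X_{-l}^\top)^{-1}X_l>0$. Hence some unit $v$ satisfies $(v^\top X_l)^2=c\,(1+\rho^{-1}\|X_{-l}^\top v\|^2)$. Since $(v^\top X_l)^2\le\bar n(1-\|v^\perp\|^2)$, we obtain
\[
(c/\rho)\|X_{-l}^\top v\|^2+\bar n\|v^\perp\|^2\le\bar n-c .
\]
Cauchy--Schwarz and (\ref{gordon1}) give $(1-o(1))p\le(1+\rho/c)(\bar n-c)$. Equivalently, $c+(1-o(1))pc/\theta_l\le\bar n$, which proves the claim.
\end{proof}

The next lemma describes the ridge fit on the true support.

\begin{lemma}\label{lem:fit}
On an event of high probability, every regular sequence satisfies the following.
\begin{enumerate}
\item[(a)] $W=(1+o(1))mu$ and $\sum_{j\notin S}w_j^2=O(pm^2\sigma^2)$.
\item[(b)] $\bmin\le(1-a)(\beta_1+o(u))$.
\item[(c)] If $u=O(\beta_1)$, then $\bmin=(1-a)(T_++o(u))$ and
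\[
\sum_{i\in S}\Big(\frac{b_i^*}{(1-a)\beta_i}-1\Big)^2=O\Big(\frac k{\log p}\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{An expansion.} Let $G=X_S^\top X_S$, $\Delta=mG^{-1}-I$ and $h=G^{-1}X_S^\top\xi$. Let $\xi^\perp$ be the component of $\xi$ orthogonal to the range of $X_S$. With high probability the singular values of $X_S$ are within $1.1\sqrt k$ of $\sqrt n$. Thus $\|G^{-1}\|=O(1/n)$ and $\|\Delta\|=O(\sqrt{k/n})$, and regularity gives $\|a\Delta\|=o(1)$. We have $b_S^*=(I+\rho G^{-1})^{-1}(\beta+\gamma h)$ and $I+\rho G^{-1}=(I+a\Delta)/(1-a)$. Using $\rho(1-a)=am$, we get
\begin{equation}\label{expand}
b_S^*=(1-a)(\beta+\zeta),\qquad r=\gamma\xi^\perp+am\,X_SG^{-1}(\beta+\zeta),
\end{equation}
where
\[
\zeta:=\sum_{s\ge0}(-a\Delta)^s\zeta_0,\qquad \zeta_0:=\gamma h-a\Delta\beta .
\]

\emph{Norms.} Let $\Pi$ be the projection onto $\beta^\perp\subset\Rbb^k$. The standard identities for Wishart matrices \cite[Section 3.2]{Mui} give the laws
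\[
\|\xi^\perp\|^2\sim\chi^2_m,\quad \frac{\|\beta\|^2}{\beta^\top G^{-1}\beta}\sim\chi^2_{m+1},\quad \|h\|^2\sim\frac{\chi^2_k}{\chi^2_{m+1}},\quad \frac{\|\beta\|^2\|\Pi G^{-1}\beta\|^2}{(\beta^\top G^{-1}\beta)^2}\sim\frac{\chi^2_{k-1}}{\chi^2_{m+2}} .
\]
(For the last, rotate $\beta$ to the first axis. The ratio is then the squared norm of the regression coefficients of one column on the others.) All degrees of freedom tend to infinity. Given $X_S$ we have $h\sim N(0,G^{-1})$, so with high probability the components of $h$ along $\beta$ and $\Pi\Delta\beta$ are $o(\|h\|)$. Writing $r_0:=\gamma\xi^\perp+amX_SG^{-1}\beta$, we conclude that
\begin{equation}\label{norms}
\|\Pi\zeta_0\|=(1+o(1))\sigma\sqrt k,\qquad \|r_0\|=(1+o(1))m\sigma,\qquad \gamma\|h\|+a\|\Delta\beta\|=O(\sigma\sqrt k).
\end{equation}
In particular $\|\zeta\|=O(\sigma\sqrt k)$, which proves the second claim of (c). Also $\|r\|=O(m\sigma)$, and $r$ lies in the span of $X_S$ and $\xi$. On this span $X_{S^c}^\top$ has norm $O(\sqrt p)$ with high probability, which proves the second claim of (a).

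\emph{Reduction to two dimensions.} The joint law of the vectors $\Pi\Delta^sv$, for $v\in\{h,\Delta\beta\}$ and $s\ge0$, is invariant under orthogonal maps of $\beta^\perp$. Also $X_{S^c}$ is independent of $(X_S,\xi)$. By a union bound, with high probability all these $v$ and $s$ satisfy
\begin{align*}
\|\Pi\Delta^sv\|_\infty&\le3(s+1)\sqrt{(\log p)/k}\ \|\Delta^sv\|,\\
\|X_{S^c}^\top X_SG^{-1}\Delta^sv\|_\infty&\le3(s+1)\sqrt{\log p}\ \|X_SG^{-1}\Delta^sv\| .
\end{align*}
Summing the series, and using $\|a\Delta\|=o(1)$ and (\ref{norms}), we find
\[
\|\Pi(\zeta-\zeta_0)\|_\infty=o(u),\qquad \|X_{S^c}^\top(r-r_0)\|_\infty=O\big(mu\,a\sqrt{k/n}\big)=o(mu).
\]
For every $\rho$, the vector $r_0$ lies in one fixed plane, which is independent of $X_{S^c}$. Likewise $\Pi\zeta_0$ lies in the plane spanned by $\Pi h$ and $\Pi\Delta\beta$, which is uniformly distributed in $\beta^\perp$. We may realize an orthonormal basis of the latter plane by applying Gram--Schmidt to $\beta,g',g''$, with $g',g''$ independent $N(0,I_k)$. After multiplication by $\sqrt k$, the two basis vectors differ from $g',g''$ by $o(\sqrt{\log p})$ in each coordinate, with high probability.

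Consequently there are two i.i.d.\ families $(Z_i)_{i\in S}$ and $(Z_j)_{j\notin S}$ of $N(0,I_2)$ vectors, not depending on $\rho$, and unit vectors $\omega,\omega'\in\Rbb^2$, depending on $\rho$, such that
\begin{equation}\label{planar}
\frac{b_i^*}{1-a}=(1+\mu)\beta_i+\sigma\,\omega^\top Z_i+o(u),\qquad \frac{w_j}{m}=\sigma\,\omega'^\top Z_j+o(u).
\end{equation}
Here $\mu:=\zeta^\top\beta/\|\beta\|^2=O(\sigma/\beta_1)$.

\emph{Extreme values.} Let $\delta=1/\lceil\log\log p\rceil$. Two facts hold with high probability.
\begin{enumerate}
\item[(P1)] $\|Z_l\|^2\le2\log l+4\log\log p$ for all $l\le p$.
\item[(P2)] Let $J$ be any set of at least $p^\delta$ consecutive indices within $S$ or within $S^c$. Every point of norm at most $\sqrt{2\log|J|}$ is within $\delta\sqrt{\log p}$ of some $Z_l$ with $l\in J$.
\end{enumerate}
The first follows from $\mathbb P(\|Z_l\|>t)=e^{-t^2/2}$. For the second, take a $\frac12\delta\sqrt{\log p}$-net of the disc, with $O(\delta^{-2})$ points. The ball of that radius about a net point contains a unit disc whose points have norm at most $\sqrt{2\log|J|}-\frac14\delta\sqrt{\log p}$. Its Gaussian measure is therefore at least $p^{\delta^2/8}/(2|J|)$. It contains no $Z_l$, $l\in J$, with probability at most $\exp(-p^{\delta^2/8}/2)$. A union bound over the net and the at most $p^2$ sets $J$ proves (P2).

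Now (a) follows from (\ref{planar}), (P1), and (P2) with $J=S^c$. Part (b) is (\ref{planar}) and (P1) at $i=1$.

For (c), let $u=O(\beta_1)$. Then $\mu=o(1)$, and $\mu\beta_i=O(\sigma)=o(u)$ whenever $\beta_i\le2(\beta_1+u)$. For these $i$, (P1) gives $b_i^*/(1-a)\ge T-o(u)$. For the other $i$ it gives $b_i^*/(1-a)\ge\beta_1-o(u)\ge T-o(u)$. This proves the lower bound on $\bmin$.

For the upper bound let $i$ attain $T$, so that $\beta_i\le\beta_1+u$. If $i<p^{2\delta}$, then $T\ge\beta_1-o(u)$ and (b) suffices. Otherwise split $\{1,\dots,i\}$ into $1/\delta$ blocks of at least $\lfloor\delta i\rfloor\ge p^\delta$ consecutive indices. In some block $J$, all amplitudes are within $\delta u$ of a number $\beta'\in(0,\beta_i]$. Also $\sigma\sqrt{2\log|J|}=\sigma\sqrt{2\log i}-o(u)$. Apply (P2) to the point $-\min\{\beta'/\sigma,\sqrt{2\log|J|}\}\,\omega$. It yields $l\in J$ with
\[
\frac{|b_l^*|}{1-a}\le\big(\beta'-\sigma\sqrt{2\log|J|}\big)_++o(u)\le T_++o(u).\qedhere
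\]
\end{proof}

To handle the dependence of $d$ on $X$, let $L=\lceil(\log p)^{1/4}\rceil$. Let $\Mcal$ be the set of vectors in $\{0,\frac1L,\dots,1\}^p$ that become nonincreasing after at most $p/\sqrt{\log p}$ coordinates are deleted. Counting the deleted coordinates, their values, and the positions of the at most $L$ jumps gives
\begin{equation}\label{count}
\log|\Mcal|=O\Big(\frac{p\log\log p}{\sqrt{\log p}}+L\log p\Big)=o(p).
\end{equation}

\textbf{Proof of Theorem \ref{thm:main}: the lower bounds.}
\begin{proof}
Suppose that (\ref{DCL}) recovers $S$, and let $(\lambda,d)$ satisfy (\ref{cert}). We show that the sequence is regular, which proves (i), and that
\begin{equation}\label{goal}
N\big((1-\varepsilon)u\big)\le(1+o(1))\,n,
\end{equation}
which contradicts (\ref{fail}).

\emph{Step 1: regularity.} This is clear if $k=o(n)$, so let $n=O(k)$. In an eigenbasis of $X_SX_S^\top$, with eigenvalues $s_l$, the coordinates of $r\ne0$ are $y_l\rho/(\rho+s_l)$. Each coordinate of $r/\|r\|$ has constant sign, and its square is a rational function of $\rho$ of degree at most $2n$. Its total variation is thus at most $2n$. So the curve $\rho\mapsto r/\|r\|$ has length at most $2n^2$, and it has a $(1/p)$-net of $O(p^3)$ points, independent of $X_{S^c}$.

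Each net point $v$ satisfies $\|X_{S^c}^\top v\|_\infty\ge\sqrt{\log p}$, except with probability at most $\exp(-p^{1/3})$. Since $\|X_j\|\le p$ for all $j$, with high probability $W\ge(\sqrt{\log p}-1)\|r\|$ for all $\rho$. On the other hand,
\[
\rho\bmin\le\|X_S^\top r\|/\sqrt k=O(\|r\|).
\]
Proposition \ref{prop:lev} gives $\hat\theta/\rho\to\infty$, and Lemma \ref{lem:lev} then gives $n\ge(1-o(1))(\hat\theta+p)$. We have shown that
\begin{equation}\label{linear}
n=O(k)\quad\Longrightarrow\quad n\ge(1-o(1))p\ge(2-o(1))k,\quad \hat\theta\le2n,\quad \rho=o(n).
\end{equation}
In particular $a\to0$, and the sequence is regular.

\emph{Step 2: a candidate for the infimum.} Call $\theta$ \emph{admissible} if $\max_ld_l\le\theta=O(m+\rho)$. Lemma \ref{lem:lev} gives $\hat\theta=(1+o(1))\rho$ if $n=o(p)$, and $\hat\theta\le\rho+(1+o(1))n$ otherwise. So $\hat\theta$ is admissible. For any admissible $\theta$ put
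\[
\tau_0:=\frac{W}{(1-a)\theta}=(1+o(1))\frac{(m+\rho)u}{\theta},\qquad \tau:=(1-\varepsilon/2)\,\tau_0,
\]
where we used Lemma \ref{lem:fit}(a). Then $u=O(\tau_0)$, and $\tau_0\le\bmin/(1-a)$ by (\ref{sandwich}). Lemma \ref{lem:fit}(b) gives $u=O(\beta_1)$, and Lemma \ref{lem:fit}(c) gives $\tau_0\le(1+o(1))T_+$. Hence $0<\tau\le(1-\varepsilon/3)T\le(1-\varepsilon/3)\beta_1$. In particular every term of the sum in (\ref{F}) is $O(1)$. Also $(1-\varepsilon)(m+\rho)u/\tau\le(1-\varepsilon/3)\theta$, so
\begin{equation}\label{cand}
N\big((1-\varepsilon)u\big)\le F\big((1-\varepsilon/3)\theta,\tau\big)\le F(\theta,\tau).
\end{equation}

\emph{Step 3: three easy cases.} If $n=o(p)$, take $\theta=\hat\theta$. The middle term of (\ref{cand}) is then zero.

If $p=O(n)$ and $k=o(n)$, take $\theta=\hat\theta$ again. Lemma \ref{lem:lev} gives $F(\theta,\tau)\le(1+o(1))n+O(k)$.

If $n=O(k)$ and $\max_ld_l=o(n)$, take $\theta=(n\max_ld_l)^{1/2}=o(n)$. By (\ref{sandwich}), $W\le\bmin\max_ld_l=o(\theta\bmin)$, so $\tau=o(\beta_1)$. Then $F(\theta,\tau)\le p+o(n)$, and (\ref{linear}) gives (\ref{goal}).

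\emph{Step 4: the remaining case.} After passing to a subsequence, $k$, $n$, $p$ and $\max_ld_l$ are all of the same order, and $\rho=o(n)$. Let $\eta=\varepsilon/6$. Call $i\in S$ \emph{typical} if $|b_i^*|\le(1+\eta)\beta_i$. By Lemma \ref{lem:fit}(c), all but $O(k/\log p)$ indices of $S$ are typical.

For typical $i$, let $d_i'$ be $(1-3\eta)\lambda/\beta_i^2$ rounded down to a multiple of $2n/L$. Let $d_l'=0$ for all other $l$. Then $d'\le(1-\eta)d\le2n$ coordinatewise, and $d'/(2n)\in\Mcal$. With $\rho'=\lceil\rho\rceil$, (\ref{cert}) gives
\[
A:=X^\top X+\rho'I-\D(d')\ \succeq\ \eta\,(X^\top X+\rho'I).
\]
Let $A_{-l}$ be $A$ without row and column $l$, and put
\[
R:=I-XA^{-1}X^\top,\qquad R_l:=I-X_{-l}A_{-l}^{-1}X_{-l}^\top,\qquad c:=\tr(R),\qquad c_l:=X_l^\top R_lX_l .
\]
Both $I-R$ and $I-R_l$ lie between $0$ and $\eta^{-1}I$, and they differ by a matrix of rank at most one. So $\|R_l\|\le\eta^{-1}$ and $|\tr(R_l)-c|\le\eta^{-1}$.

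For a fixed triple $(d',\rho',l)$, the matrix $R_l$ is independent of $X_l$. By Bernstein's inequality, for $0<t<1$, the probability that $\|R_l\|\le\eta^{-1}$ and $|c_l-\tr(R_l)|>tn$ is at most $2\exp(-c_0\eta^2t^2n)$, with $c_0>0$ absolute. By (\ref{count}) there are $e^{o(n)}$ triples with $d'/(2n)\in\Mcal$ and $\rho'\in\{1,\dots,n\}$. A union bound, with $t\to0$ slowly, gives an event of high probability on which
\begin{equation}\label{cl}
c_l=c+o(n)\qquad\text{for all }l .
\end{equation}

The Schur complement formula gives $1/(A^{-1})_{ll}=c_l+\rho'-d_l'$. The matrix $A$ stays positive semidefinite when the single entry $d_l'$ is raised to $d_l$, so $d_l\le c_l+\rho'$. Since $c\le n$, the number $\theta:=\rho'+\max_lc_l=c+o(n)$ is admissible, and it is of order $n$. Furthermore,
\[
n-c=\tr(A^{-1}X^\top X)=\sum_l\big(1+(d_l'-\rho')(A^{-1})_{ll}\big)=\sum_l\frac{c_l}{c_l+\rho'-d_l'} .
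\]
As $d_l'\le(1-\eta)\theta$, (\ref{cl}) turns this identity into
\begin{equation}\label{mp}
n=\theta+p+\sum_{i\in S}\frac{d_i'/\theta}{1-d_i'/\theta}+o(n).
\end{equation}
Let $\tau$ be as in Step 2 for this $\theta$. By (\ref{sandwich}) and $a\to0$, we have $\tau^2\le(1-\varepsilon/2)\lambda/\theta=(1-3\eta)\lambda/\theta$. Hence $\tau^2/\beta_i^2\le d_i'/\theta+o(1)$ for typical $i$. The other indices contribute $o(k)$ to the sum in (\ref{F}). Comparing (\ref{F}) with (\ref{mp}) gives $F(\theta,\tau)\le(1+o(1))n$, and (\ref{goal}) follows.

\emph{Step 5: the relaxation (\ref{PWG}).} If it recovers $S$, so does (\ref{DCL}). By Steps 1 and 2, the sequence is regular and $u=O(\beta_1)$. Lemma \ref{lem:fit} and $\rho(1-a)=am$ turn $W\le\rho\bmin$ into $aT_+\ge(1-o(1))u$. This excludes $aT\le(1-\varepsilon)u$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:main}: the upper bounds.}
\begin{proof}
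Suppose first that $aT\ge(1+\varepsilon)u$. Then $u\le\beta_1$, and (\ref{au}) gives $m\ge2k\log p$, so the sequence is regular. Lemma \ref{lem:fit} gives $\rho\bmin=am(T+o(u))>W$. This completes (iii).

Now suppose that (\ref{succ}) holds. Choose $\tau\in(0,T)$ such that
\begin{equation}\label{choice}
F(\theta,\tau)\le\frac{n}{1+\varepsilon/2},\qquad\text{where}\quad\theta:=\frac{(1+\varepsilon)(m+\rho)u}{\tau}.
\end{equation}
By (\ref{au}), $\rho/\theta\le\sqrt{m/(2k\log p)}$. If $n=O(k)$, then $\rho/\theta\to0$, so (\ref{choice}) gives $\theta\le n$ and $\rho=o(n)$. The sequence is therefore regular in all cases. Also $\theta\le n+\rho\le3(m+\rho)$, so $u\le3\tau<3\beta_1$. Thus all of Lemma \ref{lem:fit} applies, and $\bmin\ge(1-o(1))(1-a)\tau$.

\emph{The certificate.} Put
\[
t:=\frac{(1-a)\tau}{1+\varepsilon/2},\qquad \lambda:=\theta t^2,\qquad d_i:=\frac{\lambda}{(b_i^*)^2}\ \ (i\in S),\qquad d_j:=\frac{w_j^2}{\lambda}\ \ (j\notin S).
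\]
Only $Q\succeq\D(d)$ remains to be checked. We have $\theta t=mu(1+\varepsilon)/(1+\varepsilon/2)$, and therefore
\[
\sqrt{\frac{d_i}\theta}\le\frac{t}{\bmin}\le\frac{1+o(1)}{1+\varepsilon/2},\qquad \sqrt{\frac{d_j}\theta}\le\frac{W}{\theta t}=(1+o(1))\frac{1+\varepsilon/2}{1+\varepsilon}.
\]
So $d_l\le(1-\varepsilon/4)\theta$ for all $l$. If $(1-\varepsilon/4)\theta\le\rho$, we are done. Otherwise $1-\rho/\theta>\varepsilon/4$, and (\ref{choice}) gives $n\ge\varepsilon p/4$. We assume this from now on.

\emph{Comparison with a member of $\Mcal$.} Call $i\in S$ \emph{exceptional} if $d_i/\theta>\tau^2/\beta_i^2$, that is, if $|b_i^*|<(1-a)\beta_i/(1+\varepsilon/2)$. Call $j\notin S$ exceptional if $d_j/\theta>1/L$. Lemma \ref{lem:fit}(a) gives $\sum_{j\notin S}d_j/\theta=O(p/\log p)$. Together with Lemma \ref{lem:fit}(c), this shows that there are $O(Lp/\log p)=o(p/\sqrt{\log p})$ exceptional indices.

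Define $f_l$ by rounding the following number up to a multiple of $1/L$: it is $1-\varepsilon/4$ for exceptional $l$, $\min\{1-\varepsilon/4,\tau^2/\beta_l^2\}$ for the other $l\in S$, and $1/L$ for the other $l\notin S$. Then $f\in\Mcal$, $d\le\theta f$, $\max_lf_l\le1-\varepsilon/8$, and
\begin{equation}\label{Pf}
P_f:=\sum_l\frac1{1-f_l}\le p+\sum_{i\in S}\frac{\tau^2}{\beta_i^2-\tau^2}+o(p).
\end{equation}

\emph{The matrix inequality.} Write $\|v\|_f^2=\sum_l(1-f_l)v_l^2$. For each fixed $f\in\Mcal$ with $\max_lf_l\le1-\varepsilon/8$, apply Lemma \ref{lem:gordon} to $X$ with $\varphi(v)=\sqrt{P_f}\|v\|_f$. By Cauchy--Schwarz and the Gaussian Poincar\'e inequality, the expectation in that lemma is at most
\[
\E\bigg(\Big(\sum_l\frac{g_l^2}{1-f_l}\Big)^{1/2}-\sqrt{P_f}\bigg)_+\le\sqrt{8/\varepsilon}.
\]
By (\ref{count}) and a union bound, with high probability all such $f$ and all unit $v$ satisfy
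\begin{equation}\label{gordon2}
\|Xv\|+\sqrt{P_f}\,\|v\|_f\ge\sqrt n-o(\sqrt p).
\end{equation}
If $Q\succeq\theta\D(f)$ failed, some unit $v$ would satisfy $\|Xv\|^2+\theta\|v\|_f^2<\theta-\rho$. Cauchy--Schwarz, (\ref{Pf}) and (\ref{choice}) would then give
\[
\big(\|Xv\|+\sqrt{P_f}\,\|v\|_f\big)^2\le\Big(1+\frac{P_f}\theta\Big)(\theta-\rho)\le F(\theta,\tau)+o(p)\le\frac{n}{1+\varepsilon/2}+o(p).
\]
Since $p=O(n)$, this contradicts (\ref{gordon2}). Hence $Q\succeq\theta\D(f)\succeq\D(d)$, and (\ref{DCL}) recovers $S$ by Theorem \ref{thm:cert}.
\end{proof}

\end{document}
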